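# Short Proofs of the Sufficiency of Sublinear Inequalities for Disjunctive Conic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Kılınç-Karzan and Steffy proved that the closed convex hull of a nonempty disjunctive conic set is described by its conic constraint and its $\mathcal K$-sublinear inequalities, provided that $\mathcal K$ is the nonnegative orthant or the second-order cone. This paper gives a short, self-contained proof of their theorem, including the sharper statements they obtained for each cone. For the orthant, the result is read off a matrix whose columns solve $n$ linear programs. For the second-order cone, it follows from a single inner product. A separate compactness argument extends the description of the closed convex hull to nonempty disjunctive conic sets over all regular cones.

**Keywords** Disjunctive conic sets · Valid inequalities · Sublinear inequalities · Mixed integer conic programming

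## 1 Introduction

Let $\mathcal K$ be a *regular* cone in a finite dimensional Euclidean space $E$, that is, a closed, convex, pointed cone with nonempty interior. A linear map $A:E\to\mathbb R^m$ and an arbitrary set $\mathcal B\subseteq\mathbb R^m$ determine the *disjunctive conic set*

$$\mathcal S=\mathcal S(A,\mathcal K,\mathcal B):=\{x\in\mathcal K:\ Ax\in\mathcal B\}.$$

Such sets model feasible regions and relaxations of mixed integer conic programs, so their valid inequalities serve as cutting planes. The two cones of main interest here are the nonnegative orthant $\mathbb R^n_+$ and the second-order cone $\mathcal L^n:=\{[\bar x;x_n]\in\mathbb R^{n-1}\times\mathbb R:\ \|\bar x\|_2\le x_n\}$. Following [7], we leave the empty set aside and assume throughout that $\mathcal S\neq\emptyset$.

Johnson [5] studied minimal and subadditive inequalities for these sets when $\mathcal K=\mathbb R^n_+$ and $\mathcal B$ is finite. Kılınç-Karzan [6] extended the two classes to regular cones under the names $\mathcal K$-minimal and $\mathcal K$-sublinear. She showed that either class, along with the constraint $x\in\mathcal K$, describes $\overline{\operatorname{conv}}(\mathcal S)$ if no nonzero vector of the dual cone is orthogonal to $\mathcal S$.

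The main theorem of Kılınç-Karzan and Steffy [7] is that $\mathcal K$-sublinear inequalities need no such assumption when $\mathcal K$ is $\mathbb R^n_+$ or $\mathcal L^n$. They derive it from two sharper statements. For $\mathbb R^n_+$, every nontrivial valid inequality equals or is dominated by an explicit sublinear one [7, Proposition 3]. The proof rests on a characterization of sublinear inequalities by support functions, imported from [5,6], and on further results from [6]. For $\mathcal L^n$ with $n\ge3$, every valid inequality is sublinear [7, Proposition 6 and Corollary 3]. This proof reformulates the definition, establishes a sign condition, convexifies a nonconvex problem, applies strong conic duality, and analyzes the dual in two cases.

We prove both statements directly from the definition, using no result of [5,6,7]. The first needs only basic linear programming and produces the same explicit inequality as [7]. The second needs only the self-duality of $\mathcal L^n$. We then show that $\mathcal K$-sublinear inequalities and the constraint $x\in\mathcal K$ describe $\overline{\operatorname{conv}}(\mathcal S)$ for every regular cone. This case is not settled in [7], and we know of no later treatment of it.

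Several ingredients come from earlier work. Strengthening an inequality through a value function is a classical idea (see Jeroslow [4]). The linear programming value function used below appears in Basu et al. [1] for an infinite relaxation and in Cornuéjols et al. [2] for cut-generating functions, and it is the dual form of the support function in [7]. What shortens the proof is working with the matrix of optimal solutions, which certifies both validity and sublinearity. Testing a linear map on orthogonal vectors from a cone and its dual, as we do for $\mathcal L^n$, is familiar from the theory of cross-positive matrices [9]. For general cones, we reuse the rank-one perturbation of the identity from [6] and [7, Proposition 1].

Section 2 fixes the definitions. Sections 3 and 4 treat $\mathbb R^n_+$ and $\mathcal L^n$, and together they prove the theorem of [7]. Section 5, which is not needed for that proof, treats general regular cones.

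## 2 Notation and Preliminaries

We write $A^*$ for the adjoint of $A$ and $\mathcal K^*:=\{y\in E:\langle y,x\rangle\ge0\ \ \forall x\in\mathcal K\}$ for the dual cone, which is again regular. The relation $\eta\preceq\mu$ means $\mu-\eta\in\mathcal K^*$. The set $\operatorname{Ext}(\mathcal K)$ consists of the nonzero vectors on extreme rays of $\mathcal K$; its conic hull is $\mathcal K$. When $E=\mathbb R^n$, $A_i$ is the $i$-th column of $A$ and $e_i$ is the $i$-th unit vector. Semicolons stack entries into a column.

### 2.1 Valid and Sublinear Inequalities

The pair $(\mu;\mu_0)$ stands for the inequality $\langle\mu,x\rangle\ge\mu_0$. It is *valid* if it holds on $\mathcal S$. An inequality $(\eta;\eta_0)$ *dominates* $(\mu;\mu_0)$ if $\eta\preceq\mu$, $\eta\ne\mu$, and $\eta_0\ge\mu_0$. In that case, $(\eta;\eta_0)$ and $x\in\mathcal K$ imply $(\mu;\mu_0)$.

**Definition 1** ([6]; see [7, Definition 2]) An inequality $(\mu;\mu_0)$ with $\mu\neq0$ is *$\mathcal K$-sublinear* if it meets two conditions:

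**(A.1)** $\langle\mu,u\rangle\ge0$ whenever $\alpha\in\operatorname{Ext}(\mathcal K^*)$ and $u\in E$ satisfy

$$Au=0\qquad\text{and}\qquad v+\langle\alpha,v\rangle u\in\mathcal K\quad\forall v\in\operatorname{Ext}(\mathcal K); \tag{1}$$

**(A.2)** $(\mu;\mu_0)$ is valid.

A positive rescaling of $\alpha$ can be absorbed into $u$, so it is enough to check (A.1) for one vector $\alpha$ on each extreme ray. We call the $\mathcal K$-sublinear inequalities *sufficient* if

$$\overline{\operatorname{conv}}(\mathcal S)=\{x\in\mathcal K:\ \langle\mu,x\rangle\ge\mu_0\ \text{ for all $\mathcal K$-sublinear }(\mu;\mu_0)\}.$$

The inclusion $\subseteq$ always holds. By the separation theorem, equality holds as soon as every valid inequality follows from the $\mathcal K$-sublinear ones and $x\in\mathcal K$.

We need one standard observation, called condition (A.0) in [6,7].

**Lemma 1** *If $(\mu;\mu_0)$ is valid, then $\langle\mu,u\rangle\ge0$ for all $u\in\mathcal K\cap\operatorname{Ker}(A)$.*

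*Proof* Take $x\in\mathcal S$. For all $t\ge0$ we have $x+tu\in\mathcal S$, and hence $\langle\mu,x\rangle+t\langle\mu,u\rangle\ge\mu_0$. Let $t\to\infty$. □

## 3 Sufficiency of Sublinear Inequalities for $\mathcal K=\mathbb R^n_+$

Recall that a feasible linear program has an optimal solution unless some recession direction improves its objective, and that its optimal value then equals that of its dual (see, e.g., [3, Chapter 3]).

**Proposition 1** *Let $(\mu;\mu_0)$ be valid for $\mathcal S(A,\mathbb R^n_+,\mathcal B)\ne\emptyset$, and set*

$$\eta_i:=\sup\{A_i^T\lambda:\ A^T\lambda\le\mu\},\qquad i=1,\dots,n.$$

*Then $\eta$ is finite, $\eta\le\mu$, and $(\eta;\mu_0)$ satisfies (A.1) and (A.2).*

*Proof* The linear program defining $\eta_i$ is the dual of

$$\min\{\mu^Tz:\ Az=A_i,\ z\ge0\}. \tag{2}$$

The vector $e_i$ is feasible for (2), and by Lemma 1 no recession direction improves the objective. So (2) has an optimal solution $z^i$, and $\eta_i=\mu^Tz^i\le\mu_i$. The matrix $Z$ with columns $z^1,\dots,z^n$ has nonnegative entries and satisfies

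$$AZ=A,\qquad \mu^TZ=\eta^T.$$

If $x\in\mathcal S$, then $Zx\in\mathcal S$, so $\eta^Tx=\mu^TZx\ge\mu_0$. This is (A.2).

Let $\alpha=e_i$ and $u$ satisfy (1). Taking $v=e_i$ gives $e_i+u\ge0$, so $Z(e_i+u)$ is feasible for (2). Hence $\eta_i\le\mu^TZ(e_i+u)=\eta_i+\eta^Tu$. This is (A.1). □

**Corollary 1** *Let $(\mu;\mu_0)$ and $\eta$ be as in Proposition 1. If $\eta\neq0$, then $(\eta;\mu_0)$ is $\mathbb R^n_+$-sublinear and equals or dominates $(\mu;\mu_0)$. If $\eta=0$, then $(\mu;\mu_0)$ follows from $x\ge0$ alone. In particular, the $\mathbb R^n_+$-sublinear inequalities are sufficient.*

*Proof* The first case restates Proposition 1. If $\eta=0$, then $\mu\ge0$, and (A.2) gives $\mu_0\le0$. □

*Remark 1* The number $\eta_i$ is the value at $A_i$ of the support function of $D_\mu=\{\lambda:A^T\lambda\le\mu\}$, which is called a relaxed cut-generating function in [7]. Thus $(\eta;\mu_0)$ is exactly the inequality of [7, Proposition 3]. The trivial case $\eta=0$ has to be set aside in either formulation, because Definition 1 requires a nonzero vector. It occurs, for example, when $A=[1,\ 1]$, $\mathcal B=\{1\}$, and $(\mu;\mu_0)=(e_1;0)$. ◇

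## 4 Characterization of Sublinear Inequalities for $\mathcal K=\mathcal L^n$

The cone $\mathcal L^n$ is self-dual. For $n\ge2$, its extreme rays are spanned by the vectors $[s;1]$, where $s\in\mathbb R^{n-1}$ is a unit vector.

**Proposition 2** *Let $n\ge3$. Every valid inequality $(\mu;\mu_0)$ for $\mathcal S(A,\mathcal L^n,\mathcal B)\neq\emptyset$ with $\mu\ne0$ is $\mathcal L^n$-sublinear.*

*Proof* Let $\alpha=[a;1]$ with $\|a\|_2=1$ and $u=[\bar u;u_n]$ satisfy (1). For a unit vector $s$, take $v=[s;1]$ and $w=[-s;1]\in\mathcal L^n$. Since $w^Tv=0$, condition (1) gives

$$0\le w^T\big(v+(\alpha^Tv)u\big)=(1+a^Ts)(u_n-s^T\bar u).$$

The first factor is positive unless $s=-a$, so $u_n\ge s^T\bar u$ for all unit vectors $s\ne-a$. Because $n\ge3$, the vector $-a$ is a limit of other unit vectors, and the inequality holds there too. Hence $u_n\ge\|\bar u\|_2$, that is, $u\in\mathcal L^n$. Lemma 1 now gives $\mu^Tu\ge0$, which is (A.1). □

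**Corollary 2** *For every $n$, the $\mathcal L^n$-sublinear inequalities are sufficient for any nonempty set $\mathcal S(A,\mathcal L^n,\mathcal B)$.*

*Proof* For $n\ge3$, apply Proposition 2. For $n\le2$, an orthogonal change of coordinates carries $\mathcal L^n$ onto $\mathbb R^n_+$ and preserves Definition 1, so Corollary 1 applies. □

This completes the proof of the theorem of Kılınç-Karzan and Steffy.

## 5 Sufficiency of Sublinear Inequalities for General Regular Cones

Over a general cone, an inequality cannot be strengthened one coefficient at a time. We instead bound its coefficient vector from below by an element of $\operatorname{Im}(A^*)$ and use compactness.

**Proposition 3** *Let $\mathcal K$ be regular and let $(\mu;\mu_0)$ be valid. Suppose that $A^*\lambda\preceq\mu$ for some $\lambda\in\mathbb R^m$. Then there is $\eta\preceq\mu$ such that $(\eta;\mu_0)$ satisfies (A.1) and (A.2).*

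*Proof* The set

$$P:=\{\rho\in E:\ A^*\lambda\preceq\rho\preceq\mu,\ \ (\rho;\mu_0)\text{ is valid}\}$$

is closed and contains $\mu$. It is bounded because $\mathcal K^*$ is closed and pointed. Fix $e\in\operatorname{int}(\mathcal K)$, and let $\eta$ minimize $\langle\cdot,e\rangle$ over $P$. Only (A.1) remains to be checked.

Suppose that $\alpha\in\operatorname{Ext}(\mathcal K^*)$ and $u$ satisfy (1) but $\langle\eta,u\rangle<0$. Define $Tx:=x+\langle\alpha,x\rangle u$. By (1), $AT=A$ and $T\mathcal K\subseteq\mathcal K$. Therefore $T\mathcal S\subseteq\mathcal S$ and $T^*\mathcal K^*\subseteq\mathcal K^*$. It follows that $(T^*\eta;\mu_0)$ is valid and that

$$T^*\eta-A^*\lambda=T^*(\eta-A^*\lambda)\in\mathcal K^*.$$

Moreover, $T^*\eta=\eta+\langle\eta,u\rangle\alpha\preceq\eta\preceq\mu$, so $T^*\eta\in P$. Since $\langle\alpha,e\rangle>0$, we also have $\langle T^*\eta,e\rangle<\langle\eta,e\rangle$. This contradicts the choice of $\eta$. □

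The hypothesis on $\mu$ can always be met after an arbitrarily small perturbation, and that is enough for separation.

**Theorem 1** *For every regular cone $\mathcal K$, the $\mathcal K$-sublinear inequalities are sufficient for any nonempty set $\mathcal S(A,\mathcal K,\mathcal B)$.*

*Proof* Let $\hat x\in\mathcal K\setminus\overline{\operatorname{conv}}(\mathcal S)$, and take a valid inequality $(\mu;\mu_0)$ that $\hat x$ violates. Choose $\delta\in\operatorname{int}(\mathcal K^*)$ so small that $\hat x$ also violates the valid inequality $(\mu+\delta;\mu_0)$.

The dual of an intersection of two closed convex cones is the closure of the sum of their duals [8, Corollary 16.4.2]. So Lemma 1 gives

$$\mu\in(\mathcal K\cap\operatorname{Ker}(A))^*=\overline{\mathcal K^*+\operatorname{Im}(A^*)}.$$

The neighborhood $\mu+\delta-\mathcal K^*$ of $\mu$ therefore meets $\mathcal K^*+\operatorname{Im}(A^*)$. This means that $A^*\lambda\preceq\mu+\delta$ for some $\lambda$. By Proposition 3, there is $\eta\preceq\mu+\delta$ such that $(\eta;\mu_0)$ satisfies (A.1) and (A.2). For any $x\in\mathcal S$,

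$$\langle\eta,\hat x\rangle\le\langle\mu+\delta,\hat x\rangle<\mu_0\le\langle\eta,x\rangle .$$

Hence $\eta\neq0$, and $(\eta;\mu_0)$ is a $\mathcal K$-sublinear inequality that $\hat x$ violates. □

The perturbation cannot be omitted. For a general regular cone, a valid inequality that does not follow from $x\in\mathcal K$ may be neither sublinear nor dominated by a sublinear inequality.

*Example 1* Let $\mathcal K=\mathcal K^*=\mathcal L^3\times\mathbb R_+$, $Ax=x_3-x_2+x_4$, and $\mathcal B=\{0\}$. Then $\mathcal S$ is the ray spanned by $p=[0;1;1;0]$, so $(e_1;0)$ is valid.

Consider any valid $(\eta;\eta_0)$ with $\eta_0\ge0$ and $\delta:=e_1-\eta\in\mathcal K^*$. From $\eta^Tp\ge0$ we get $\delta_2+\delta_3\le0$. This forces $\delta=[0;-c;c;d]$ with $c,d\ge0$. For every real $t$, the vectors

$$\alpha=e_4,\qquad u=\Big[-t;\ \tfrac{t^2-1}{2};\ \tfrac{t^2+1}{2};\ -1\Big]$$

satisfy (1), because $Au=0$, $[u_1;u_2;u_3]\in\mathcal L^3$, and $u_4=-1$. However, $\eta^Tu=d-c-t$ is negative for large $t$. So $(\eta;\eta_0)$ is not $\mathcal K$-sublinear. ◇
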